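# Conditional Quantile Processes on Expanding Ranges and Arbitrarily Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Qu and Yoon (2011) showed that a monotone local linear estimator of a conditional quantile process is asymptotically Gaussian, provided that the quantile range is fixed and the grid is not too fine. We remove both restrictions. We work with i.i.d. data at one covariate value, interior or boundary, under a Csörgő–Révész tail condition and local smoothness in the covariates. The bandwidth $h_\tau$ is deterministic, log-Lipschitz in the log odds of $\tau$, and at most of the order that balances bias and variance. Let $k_\tau=nh_\tau^d\tau(1-\tau)$. The studentized process has a uniform Bahadur representation and a uniform Gaussian approximation on a range that may expand to $(0,1)$ if $\min k_\tau\to\infty$, however slowly, and $k_\tau$ grows exponentially with the log-odds distance from the ends of the range. For a constant bandwidth the second condition follows from the first. If $\max k_\tau$ diverges but $\min k_\tau$ does not, both approximations fail for the unconstrained estimator. Under the sufficient conditions, the monotonicity constraints move the estimate by $O(k_\tau^{-1/2}\log k_\tau)$ standard errors on every grid in the range. Both approximations then extend to the interpolated estimator whenever the log-odds mesh is $o(k_\tau^{-1/4})$. With undersmoothing and a slightly finer mesh, we obtain uniform confidence bands with exact asymptotic coverage.

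**Keywords:** nonparametric quantile regression, intermediate quantiles, monotonicity constraint, uniform Bahadur representation, Darling–Erdős theorem.

## 1 Introduction

Inference about a whole conditional distribution requires approximations that are uniform in the quantile level. Koenker and Portnoy (1987) supplied one for linear models. Qu and Yoon (2011), henceforth QY, treated a nonparametric estimator that fits local linear quantile regressions at $m$ levels, constrains the intercepts to be ordered, and interpolates between them. Their main result (Theorem 3, which rests on their Theorem 1) is weak convergence to a Gaussian process. It assumes a fixed compact range of levels, bandwidths of a common order $h_n$, and
$$(nh_n^d)^{1/4}\ll m\ll(nh_n^d)^{1/2}.$$

These assumptions exclude the situations for which the estimator is designed. Bandwidths vary with the level because data are sparse in the tails, but on a fixed range they all have the same order. The constraints are there to correct crossings, but the upper bound on $m$ makes them inactive with probability tending to one.

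We obtain three sets of results under the smoothness and bandwidth conditions of Section 4. They are expressed through the effective number of observations $k_\tau=nh_\tau^d\tau(1-\tau)$.

First, we determine how far into the tails the theory extends. The studentized Bahadur remainder is $k_\tau^{-1/4}$ times logarithms of $k_\tau$, at all levels simultaneously. No factor of $\log n$ appears. For a constant bandwidth with $nh^d\to\infty$, the Bahadur representation and the Gaussian approximation of the unconstrained estimator each hold on $[a_n,1-a_n]$ if and only if $nh^da_n\to\infty$. Bandwidths of different orders at different levels are also covered.

Second, we remove the upper bound on $m$. On every grid in the range, the effect of the constraints is of smaller order than the Bahadur remainder bound. With a bounded design density and a condition on the outer bandwidths, an equally spaced grid may even run through the extreme tails, where no Gaussian approximation is available.

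Third, the maximal studentized deviation over an expanding range, centered at the bias, has a Gumbel limit. Its constants do not depend on the kernel, the bandwidth function or the distance to the boundary.

The paper is related to two strands of literature. The first gives uniform results for nonparametric quantile regression. Guerre and Sabbah (2012) and Fan and Guerre (2016) study local polynomials. Chao, Volgushev and Cheng (2017), Belloni et al. (2019) and Cattaneo, Feng and Shigida (2024) study series and partitioning estimators. These works keep the levels in a fixed compact set, as does Portnoy's (2012) nearly root-$n$ coupling for linear models.

The second strand concerns tails. Chernozhukov (2005) and Daouia, Gardes and Girard (2013) prove asymptotic normality at finitely many intermediate levels of a common order; the latter use the pointwise version of our condition on $k_\tau$. Zhang, Wu and Gao (2026) give a Bahadur representation at one high level of a linear model, with a factor $\log n$ in the remainder. Gutenbrunner et al. (1993) allow an expanding range in a linear model with i.i.d. errors, but $na_n$ must grow like a power of $n$. Our results are conditional counterparts of the one-sample theory of Csörgő and Révész (1978), Eicker (1979), Jaeschke (1979) and Csörgő et al. (1986). Unlike the results in the first strand, they are not uniform in the covariate value, and we do not seek the best coupling rate.

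Sections 2 and 3 describe the problem and the estimator, and Section 4 contains the theorems. Sections 5 to 7 treat bandwidths, confidence bands and rearrangement, and Section 8 concludes. Appendix A proves the main results from the lemmas in Appendix B.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\iota_1=(1,0,\dots,0)'$. The positive constants $c$ and $C$ may change between occurrences and do not depend on $n$ or the level. We write $a\asymp b$ if $c\le a/b\le C$.

## 2 The issue of interest

The observations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, are i.i.d., with conditional quantile function $Q(\tau|\cdot)$. Without loss of generality $y_i=Q(U_i|x_i)$, where the $U_i$ are independent uniform variables that are independent of the design $\{x_i\}$. We study $Q(\tau|x)$ for $\tau$ in a compact interval $\mathcal T_n\subset(0,1)$. Both $\mathcal T_n$ and $x$ may depend on $n$.

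The natural scale is the log odds $s=\log\{\tau/(1-\tau)\}$. A function of $\tau$ will also be regarded as a function of $s$, and a dot denotes a derivative in $s$. Let $\mathcal S_n$ be the image of $\mathcal T_n$, $T_n$ its length, and $D_\tau$ the distance from $s$ to the nearer endpoint of $\mathcal S_n$. Put
$$w_\tau=\tau(1-\tau),\qquad \sigma_\tau=\dot Q(\tau|x)=\frac{w_\tau}{f_{Y|X}(Q(\tau|x)|x)} .$$

**Example 1 (Location and scale).** Let $Q(\tau|x')=\mu(x')+\varsigma(x')Q_0(\tau)$, where $\mu$ and $\varsigma>0$ are twice continuously differentiable. Here $Q_0$ is a Student or normal quantile function. The conditional density at $Q(\tau|x)$ tends to zero in both tails.

**Example 2 (Varying tail index).** Let $Q(\tau|x')=(1-\tau)^{-\xi(x')}$, with $\xi>0$ twice continuously differentiable, and let $\mathcal T_n=[1/2,1-a_n]$. The conditional tails at different covariate values need not be of the same order.

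## 3 The estimator

The unconstrained estimator $\hat\alpha(\tau)$ is the intercept of a minimizer over $(\alpha,\beta)$ of
$$\sum_{i=1}^n\rho_\tau\big(y_i-\alpha-(x_i-x)'\beta\big)K_{i,\tau},\qquad K_{i,\tau}=K\Big(\frac{x_i-x}{h_\tau}\Big),\tag{1}$$
where $\rho_\tau(u)=u\{\tau-1(u<0)\}$ and $h_\tau$ depends on $n$. QY's procedure has two steps.

**STEP 1.** Given $\tau_1<\dots<\tau_m$, minimize the sum of the criteria (1) over these levels subject to $\alpha_1\le\dots\le\alpha_m$. Call the intercepts $\tilde\alpha(\tau_j)$.

**STEP 2.** Interpolate linearly in $\tau$ to obtain $\tilde\alpha^*(\tau)$.

We allow unequal spacing. Solutions need not be unique, and our results hold for every choice.

Let $z_{i,\tau}=(1,(x_i-x)'/h_\tau)'$ and define the local linear weights by
$$\Gamma_\tau=\frac1{nh_\tau^d}\sum_iK_{i,\tau}z_{i,\tau}z_{i,\tau}',\qquad \omega_i(\tau)=\frac{\iota_1'\Gamma_\tau^{-1}z_{i,\tau}K_{i,\tau}}{nh_\tau^d},\qquad \bar\omega(\tau)=\frac{\omega(\tau)}{\|\omega(\tau)\|}.$$
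The bias and the standard error are
$$b_\tau=\sum_i\omega_i(\tau)Q(\tau|x_i)-Q(\tau|x),\qquad v_\tau=\sigma_\tau\|\omega(\tau)\|w_\tau^{-1/2}.$$
The studentized process and its linear approximation are
$$Z_n(\tau)=\frac{\hat\alpha(\tau)-Q(\tau|x)-b_\tau}{v_\tau},\qquad S_n(\tau)=w_\tau^{-1/2}\sum_i\bar\omega_i(\tau)\{\tau-1(U_i\le\tau)\}.$$
Define $Z_n^*$ like $Z_n$, with $\tilde\alpha^*$ in place of $\hat\alpha$. Finally, $G_n$ denotes a continuous process that, given the design, is centered Gaussian with the same covariance as $S_n$:
$$E\{G_n(s)G_n(s')\mid\{x_i\}\}=e^{-|s-s'|/2}\,\bar\omega(s)'\bar\omega(s').\tag{2}$$
All four processes are set to zero at levels where $\Gamma_\tau$ is singular.

## 4 Asymptotic properties

Fix $\varepsilon_0>0$ and let $\mathcal S_n^+$ be the $\varepsilon_0$-neighborhood of $\mathcal S_n$.

**Assumption 1** The kernel $K$ is nonnegative, Lipschitz and supported in the unit ball.

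**Assumption 2** The covariates have a density $f_X$, with $f_X\le C$ within distance $\varepsilon_0$ of $x$. For $0<h\le\varepsilon_0$, the smallest eigenvalue of $\int(1,u')'(1,u')K(u)f_X(x+hu)\,du$ is at least $c$.

**Assumption 3** On $\mathcal S_n^+$ the following hold for some function $\Lambda_\tau\ge1$.

(i) $\sigma_\tau>0$, and $\log\sigma_\tau$ and $\log\Lambda_\tau$ are $C$-Lipschitz in $s$.

(ii) For $x'\in\operatorname{supp}(f_X)$ with $\Lambda_\tau\|x'-x\|\le\varepsilon_0$,
$$Q(\tau|x')=Q(\tau|x)+\gamma_\tau'(x'-x)+e_\tau(x'),\tag{3}$$
where $\gamma_\tau$ and $e_\tau(x')$ are locally Lipschitz in $s$ and, almost everywhere,
$$\|\dot\gamma_\tau\|\le C\Lambda_\tau\sigma_\tau,\qquad |e_\tau(x')|+|\dot e_\tau(x')|\le C\Lambda_\tau^2\sigma_\tau\|x'-x\|^2 .$$

**Assumption 4** The bandwidth is deterministic. On $\mathcal S_n$, $\log h_\tau$ is $C$-Lipschitz in $s$ and $k_\tau(h_\tau\Lambda_\tau)^4\le C$, where $k_\tau=nh_\tau^dw_\tau$.

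**Assumption 5** (i) $\underline k_n=\min_{\mathcal T_n}k_\tau\to\infty$. (ii) $k_\tau\ge c\exp(cD_\tau)$ on $\mathcal T_n$.

Assumption 2 covers interior and boundary points. Its eigenvalue condition holds, for instance, if $K(0)>0$ and $f_X\ge c$ on a fixed convex body containing $x$.

The condition on $\sigma_\tau$ in Assumption 3 is that of Csörgő and Révész (1978), namely $w_\tau|f_{Y|X}'|/f_{Y|X}^2\le C$. The function $\Lambda_\tau$ allows the dependence on the covariates to become stronger in the tails. In Example 1, differentiation shows that one can take $\Lambda_\tau=1$ for Student errors and $\Lambda_\tau^2=\log(1/w_\tau)$ for normal errors. In Example 2 one can take $\Lambda_\tau=1-\log(1-\tau)$.

Assumption 4 keeps the bias at most of the order of the standard error. On a fixed range it reduces to QY's condition $h_n=O(n^{-1/(4+d)})$. Assumption 5(ii) follows from 5(i) if the range is fixed or the bandwidth is constant, because $w_\tau\asymp e^{-|s|}$.

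**Theorem 1 (Uniform Bahadur representation)** *Let Assumptions 1–5 hold, and put*
$$\varrho_\tau=k_\tau^{-1/4}(\log k_\tau)^{1/2}\{\log(3+D_\tau)\}^{1/4}.$$
*Then $\sup_{\mathcal T_n}\varrho_\tau\to0$ and*
$$\sup_{\tau\in\mathcal T_n}\varrho_\tau^{-1}|Z_n(\tau)-S_n(\tau)|=O_p(1).$$

On a fixed range this is the rate that Kiefer (1970) found for sample quantiles, with $nh^d$ as the sample size. In general the last factor is at most of order $(\log\log k_\tau)^{1/4}$.

**Theorem 2 (Gaussian approximation of the unconstrained estimator)** *Let Assumptions 1–5 hold and fix $0<\epsilon<1/6$. On an enlarged probability space, $G_n$ can be constructed so that*
$$\sup_{\tau\in\mathcal T_n}k_\tau^{\epsilon}\big\{|S_n(\tau)-G_n(\tau)|+|Z_n(\tau)-G_n(\tau)|\big\}\to_p0 .$$

The next result shows that Assumption 5(i) is necessary in every model that satisfies the other regularity conditions.

**Theorem 3 (Necessity)** *Let Assumptions 1–4 hold. Suppose that $\max_{\mathcal T_n}k_\tau\to\infty$ but $\underline k_n\not\to\infty$. Then $\sup_{\mathcal T_n}|Z_n-S_n|$ does not tend to zero in probability. Neither does $\sup_{\mathcal T_n}|Z_n-G_n|$, for any construction of $G_n$.*

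We now turn to the constraints.

**Theorem 4 (Effect of the constraints)** *Let Assumptions 1–5 hold. Each of the following statements holds with probability tending to one.*

1. *For all $s\le s'$ in $\mathcal S_n$ and all solutions of (1) at these levels, $\hat\alpha(s)\ge\hat\alpha(s')$ implies*
$$s'-s\le C\frac{\log k_s}{k_s},\qquad \hat\alpha(s)-\hat\alpha(s')\le C\sigma_s\frac{\log k_s}{k_s}.$$

2. *For all finite grids contained in $\mathcal T_n$ simultaneously, and all $j$,*
$$|\tilde\alpha(\tau_j)-\hat\alpha(\tau_j)|\le Cv_{\tau_j}k_{\tau_j}^{-1/2}\log k_{\tau_j}.\tag{4}$$

3. *Let $\mathcal T_n=[a_n,1-a_n]$, and use the grid $\tau_j=j/(m+1)$, $1\le j\le m$, with $m=m_n$ arbitrary. Suppose that $f_X$ is bounded and that $k_\tau\le C\underline k_n$ for $\tau\notin\mathcal T_n$. If $a_n'/a_n\to\infty$, then (4) holds for all $\tau_j\in[a_n',1-a_n']$.*

**Remark 1** On a fixed range with equal spacing, part 1 shows that the constraints are inactive with probability tending to one as long as $m\le c\,nh_n^d/\log(nh_n^d)$. Part 2 covers all larger $m$. Part 3 makes no assumption on the conditional distribution beyond the levels in $\mathcal S_n^+$.

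Let $\Delta_\tau$ be the log-odds length of the grid cell that contains $\tau$, taking the longer cell at a grid point. The following theorem extends QY's Theorem 3.

**Theorem 5 (Gaussian approximation of the constrained estimator)** *Let Assumptions 1–5 hold. Suppose that either*

*(a) the grid has the same endpoints as $\mathcal T_n$, and $\mathcal T_n'=\mathcal T_n$; or*

*(b) the conditions of Theorem 4(3) hold, and $\mathcal T_n'=[a_n',1-a_n']\subset[\tau_1,\tau_m]$.*

*If $\Delta_\tau\le1$ on $\mathcal T_n'$, then*
$$\sup_{\tau\in\mathcal T_n'}\frac{|Z_n^*(\tau)-S_n(\tau)|}{\varrho_\tau+(\Delta_\tau\log k_\tau)^{1/2}+\Delta_\tau^2k_\tau^{1/2}}=O_p(1).$$
*In particular, if $\delta_n=\sup_{\mathcal T_n'}\Delta_\tau k_\tau^{1/4}\to0$, then with $G_n$ as in Theorem 2,*
$$\sup_{\tau\in\mathcal T_n'}|Z_n^*(\tau)-G_n(\tau)|\to_p0 .$$

**Remark 2** The condition $\delta_n\to0$ is the counterpart of the lower bound on $m$ in Neocleous and Portnoy (2008) and QY; see also Tsyawo (2026). It cannot be dropped in general. If $\partial_\tau^2Q(\tau|x)$ is continuous and at least $c\sigma_\tau/w_\tau^2$ in absolute value on a cell, interpolation creates an error of exact order $\Delta_\tau^2k_\tau^{1/2}$ standard errors at its midpoint. In case (b) with a constant bandwidth, any $m\ge nh^d$ gives $\delta_n\to0$.

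**Corollary 1 (Fixed range)** *Let $x$ be a fixed interior point and $\mathcal T$ a fixed range. Let QY's Assumptions 1–5 hold, with those on the conditional distribution imposed on an open interval containing $\mathcal T$. Write $h_\tau=c(\tau)h_n$. For equally spaced grids spanning $\mathcal T$, the single condition $m/(nh_n^d)^{1/4}\to\infty$ implies*
$$\sqrt{nh_\tau^df_X(x)}\,f_{Y|X}(Q(\tau|x)|x)\,\{\tilde\alpha^*(\tau)-Q(\tau|x)-d_\tau h_\tau^2\}\Rightarrow G(\tau).$$
*Here $d_\tau=\frac12\mu_2(K)\operatorname{tr}(\partial^2Q(\tau|x)/\partial x\partial x')$, with $\mu_2(K)=\int u_1^2K(u)\,du$. The process $G$ is centered Gaussian with covariance $(\tau\wedge\tau'-\tau\tau')\,\Omega(\tau,\tau')$, where*
$$\Omega(\tau,\tau')=\{c(\tau)c(\tau')\}^{-d/2}\int K(u/c(\tau))K(u/c(\tau'))\,du .$$

## 5 Bandwidth selection

The squared bias is at most of order $\sigma_\tau^2(h_\tau\Lambda_\tau)^4$, and the variance is of order $\sigma_\tau^2/k_\tau$. Balancing the two gives
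$$h_\tau=c_0(nw_\tau\Lambda_\tau^4)^{-1/(4+d)},\qquad k_\tau=c_0^d\,(nw_\tau/\Lambda_\tau^d)^{4/(4+d)}.$$
This is the order of QY's optimal rule when the trace of the Hessian has order $\Lambda_\tau^2\sigma_\tau$. It satisfies Assumption 4. In the examples $\Lambda_\tau$ is nondecreasing in $|s|$, so Assumption 5(ii) follows from 5(i).

Consider Example 1 on $[a_n,1-a_n]$ with this rule, under Assumptions 1 and 2. By Theorems 1–3, the two approximations of $Z_n$ hold if and only if
$$na_n\to\infty\quad\text{(Student errors)},\qquad \frac{na_n}{\{\log(1/a_n)\}^{d/2}}\to\infty\quad\text{(normal errors)}.$$
With Student errors the theory therefore reaches all intermediate quantiles, as it does without covariates.

## 6 Uniform confidence bands

Let $s^-$ and $s^+$ be the endpoints of $[s-k_s^{-1/4},s+k_s^{-1/4}]\cap\mathcal S_n$. Define
$$\hat\sigma_s=\frac{\tilde\alpha^*(s^+)-\tilde\alpha^*(s^-)}{s^+-s^-},\qquad \hat v_\tau=\hat\sigma_\tau\|\omega(\tau)\|w_\tau^{-1/2},\qquad M_n=\sup_{\mathcal T_n}\frac{|\tilde\alpha^*(\tau)-Q(\tau|x)-b_\tau|}{\hat v_\tau}.$$
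Let $q_{n,p}$ be the $(1-p)$-quantile of $\sup_{\mathcal T_n}|S_n|$ given the design, where $0<p<1$ is fixed. It can be simulated by drawing uniform variables, as in Parzen, Wei and Ying (1994) and QY. Put
$$u_T(y)=\frac{y+2\log T+\frac12\log\log T-\frac12\log\pi}{\sqrt{2\log T}} .$$

**Corollary 2 (Uniform confidence band)** *Let Assumptions 1–5 hold, and let the grid have the same endpoints as $\mathcal T_n$. Suppose that $T_n\ge c$ and $\delta_n^2\sqrt{\log(3+T_n)}\to0$. Then:*

1. *If $T_n\to\infty$, then $P\{M_n\le u_{T_n}(y)\}\to\exp(-e^{-y})$ for every $y$.*
2. *Whether or not $T_n$ diverges, $P(M_n\le q_{n,p})\to1-p$.*
3. *If also $\sqrt{\log(3+T_n)}\,\sup_{\mathcal T_n}k_\tau^{1/2}(h_\tau\Lambda_\tau)^2\to0$, then the band $\tilde\alpha^*(\tau)\pm q_{n,p}\hat v_\tau$ covers $Q(\cdot|x)$ on all of $\mathcal T_n$ with probability tending to $1-p$.*

## 7 Connection to rearrangement

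Chernozhukov, Fernández-Val and Galichon (2010) restore monotonicity by sorting. Their delta method gives first-order equivalence with the unsorted estimator. The crossing bound in Theorem 4 gives a rate, and it remains valid on expanding ranges.

**Corollary 3** *Theorem 4(2), Theorem 5 in case (a), and Corollaries 1 and 2 remain true, under their stated conditions, if the $\tilde\alpha(\tau_j)$ are replaced by the sorted values of $\hat\alpha(\tau_1),\dots,\hat\alpha(\tau_m)$.*

## 8 Conclusion

Under Assumptions 1–4 and 5(ii), Gaussian inference for the local linear quantile process extends over any range on which the effective number of observations diverges uniformly. The constrained estimator inherits this property with no upper bound on the number of grid points. Data-dependent bandwidths, estimation of the bias and uniformity in $x$ are not treated here.

## Appendix A. Proof of Main Results

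The notation introduced here serves both appendices. Let $F(s)=e^s/(1+e^s)$, so that $\tau=F(s)$ and $\dot F=w$. Let $V_i$ be the log odds of $U_i$, and write $Q_i(s)=Q(F(s)|x_i)$.

A *block* is a compact interval $B\subset\mathcal S_n$ of length at most 2. For a block, put
$$k=k_B=\min_Bk_s,\qquad \eta=k^{-1/4},\qquad L=\log k,\qquad I=\{i:\|x_i-x\|\le\max_Bh_s\}.$$
The logarithms of $w_s,h_s,k_s,\sigma_s,\Lambda_s$ are Lipschitz. Each of these functions therefore has constant order on a block, and we drop the subscript when only the order matters.

Reparametrize (1) by $\alpha=Q(s|x)+\sigma_s\phi_1$ and $\beta=\gamma_s+\sigma_s(\phi_2,\dots,\phi_{d+1})'/h_s$. Call the resulting criterion $\mathcal L_s(\phi)$, and let $\hat\phi_s$ be any minimizer. Let $\mathcal P_s(\alpha)$ be the minimum of (1) over $\beta$. This is a convex function of $\alpha$.

For $\vartheta=(s,\phi,\mu)$ in $\Theta=B\times\{\|\phi\|\le\varepsilon_1\}\times[0,\eta^2]$, with $\varepsilon_1$ a small constant, and for $i\in I$, define $r_i(\vartheta)$ by
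$$Q_i(r_i(\vartheta))=Q_i(s)+\sigma_s\phi'z_{i,s}-\mu\eta^{-2}e_s(x_i).\tag{A.1}$$
Then $r_i(s,0,0)=s$. When $\mu=\eta^2$, the right side is the fitted value at $x_i$ under the parameter $\phi$. Put
$$\nu(\vartheta)=k_s^{-1}\sum_{i\in I}K_{i,s}z_{i,s}\{F(r_i(\vartheta))-1(V_i\le r_i(\vartheta))\},$$
$$\bar\Psi(s,\phi)=k_s^{-1}\sum_{i\in I}K_{i,s}z_{i,s}\{F(s)-F(r_i(s,\phi,\eta^2))\},$$
and $\Psi(s,\phi)=\bar\Psi(s,\phi)+\nu(s,\phi,\eta^2)$. The vector $-\sigma_sk_s\Psi(s,\phi)$ is a subgradient of $\mathcal L_s$ at $\phi$.

Let $\mathcal B_n$ consist of the nonempty sets $[j-1,j+1]\cap\mathcal S_n$, $j\in\mathbb Z$. Any two levels at distance at most 1 lie in a common member. Put $D_B=\min_BD_s$. At most $C$ members have $D_B$ in any given unit interval, so Assumption 5 gives
$$\sum_{B\in\mathcal B_n}k_B^{-a}\le\underline k_n^{-a/2}\sum_{B\in\mathcal B_n}k_B^{-a/2}\to0\qquad\text{for every }a>0.\tag{A.2}$$
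Regular designs and the events $E_B(t)$ are defined in Lemmas B.1 and B.3. Let $\mathcal E_n$ be the event that, for every $B\in\mathcal B_n$, the design is regular on $B$ and $E_B(\log k_B)$ occurs. Those lemmas and (A.2) give $P(\mathcal E_n)\to1$.

We also use a standard consequence of the Dudley and Borell inequalities. Let $Y$ be a continuous centered Gaussian process on an interval of length $\delta$. If $Y$ vanishes at the left endpoint and $E\{Y(t)-Y(t')\}^2\le C|t-t'|$, then
$$P(\sup|Y|>y)\le C\exp(-cy^2/\delta).\tag{A.3}$$
On regular designs, (2) and Lemma B.1 show that $G_n$ satisfies this increment bound.

**Proof of Theorem 1.** Assumption 5 gives $D_\tau\le C\log k_\tau$ for large $n$, so $\sup\varrho_\tau\to0$. Fix $M\ge1$ and put $t_B=M+2\log(3+D_B)$. For large $n$, we have $t_B\le\log k_B$ for every $B\in\mathcal B_n$. The probability that the design is irregular on some block, or that some $E_B(t_B)$ fails, is at most
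$$o(1)+Ce^{-M}\sum_B(3+D_B)^{-2}\le o(1)+Ce^{-M}.$$
Otherwise Lemma B.4(1) gives $|Z_n-S_n|\le CM^{1/4}\varrho_\tau$ throughout $\mathcal T_n$. Since $M$ is arbitrary, the result follows. ■

**Proof of Theorem 2.** By Theorem 1 it suffices to couple $S_n$ with $G_n$. Condition on a design that is regular on all blocks, and fix $\epsilon'\in(\epsilon,1/6)$. We use the smoothing proof of Yurinskii's coupling (Pollard, 2002, Chapter 10), with a different amount of smoothing on each block.

*Step 1.* For a block $B$ with left endpoint $s_0$, let $J=\lceil\log_2k_B\rceil$ and $s_{j,l}=s_0+l2^{-j}|B|$. For a function $f$, let $\mathcal D_Bf$ be the vector consisting of $f(s_0)$ and the differences
$$f(s_{j,2l+1})-f(s_{j,2l}),\qquad 1\le j\le J,\quad 0\le l<2^{j-1}.$$
It has at most $2k_B$ coordinates. Each $f(s_{J,l})$, $l<2^J$, is a sum of at most $J+1$ of them. For fixed $j$ the differences are taken over disjoint intervals. Hence $\|\mathcal D_Bf\|^2\le(J+1)\|f\|_{BV}^2$, where $\|f\|_{BV}$ is the supremum norm plus the total variation on $B$.

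Write $S_n=\sum_i\xi_i$, with $\xi_i(s)=\bar\omega_i(s)w_s^{-1/2}\{F(s)-1(V_i\le s)\}$. If $s_0\le0$, Lemma B.1 gives
$$\|\xi_i\|_{BV}\le Ck^{-1/2}\{w+1(V_i\le s_0+2)\}\,1(i\in I).$$
If $s_0>0$, the same bound holds with $1(V_i>s_0)$ inside the braces. In each case that indicator has mean at most $Cw$. Since $|I|w\le Ck$, we obtain $\sum_iE\|\xi_i\|_{BV}^3\le Ck^{-1/2}$.

Stack the vectors $k_B^{\epsilon'}\mathcal D_B\xi_i$, $B\in\mathcal B_n$, into one vector $\Xi_i$. Minkowski's inequality with exponent $3/2$ and (A.2) give
$$\Big(\sum_iE\|\Xi_i\|^3\Big)^{2/3}\le C\sum_Bk_B^{2\epsilon'-1/3}\log k_B\to0 .\tag{A.4}$$

*Step 2.* Let $\Xi_i^*$ be independent centered Gaussian vectors with the covariances of the $\Xi_i$. Then
$$E\|\Xi_i^*\|^3\le C(E\|\Xi_i\|^2)^{3/2}\le CE\|\Xi_i\|^3,$$
with an absolute constant. Let $N$ and $N'$ be standard normal vectors independent of these. For a measurable $\psi$ with values in $[0,1]$, the third derivative of $y\mapsto E\psi(y+N)$ in a direction $u$ is at most $C\|u\|^3$ in absolute value. This constant is also absolute, as one sees by differentiating the normal density.

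Replace the $\Xi_i$ by the $\Xi_i^*$ one at a time and expand to third order. The total variation distance between $\sum\Xi_i+N$ and $\sum\Xi_i^*+N'$ is then at most $C\sum_iE\|\Xi_i\|^3$, which tends to zero by (A.4).

Couple these two vectors maximally. Then generate $G_n$ from its conditional law given the second vector, identifying $\sum\Xi_i^*$ with the stacked vectors $k_B^{\epsilon'}\mathcal D_BG_n$. By (A.2), with probability tending to one the coupling succeeds and, for every $B$, the coordinates of $N$ and $N'$ belonging to $B$ are at most $C\sqrt{\log k_B}$ in absolute value. It follows that
$$|S_n-G_n|\le Ck_B^{-\epsilon'}(\log k_B)^{3/2}\quad\text{at all points }s_{J,l},\ l<2^J.$$

*Step 3.* These points divide $B$ into cells of length at most $2/k$. On $\mathcal E_n$, Lemma B.4(1) bounds the oscillation of $S_n$ over each cell by $CL/\sqrt k$. By (A.3), the same bound holds for $G_n$ on all cells of $B$, except with probability $C/k$. Another use of (A.2) completes the proof. ■

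**Proof of Theorem 3.** The idea is that, with probability bounded away from zero, all the low observations lie near one hyperplane and pin the estimator to it.

Pass to a subsequence along which $\underline k_n$ is bounded, and fix a large $\kappa$. The constants $c,C$ below do not depend on $\kappa$. Since $\log k_s$ is Lipschitz and $\max k_s\to\infty$, for large $n$ there is a block $B$ of length 1 on which $k_s\asymp\kappa$. Let $s_*$ be its midpoint. Replacing $y_i$ by $-y_i$ if necessary, assume $s_*\le0$. The design is regular on $B$ with probability at least $1/2$, and we condition on such a design.

*Step 1.* Let $A=\{i\in I:V_i\le s_*+2\}$ and $p_*=F(s_*+2)$. For $s\in B$ and $u\in\mathbb R^{d+1}$, put
$$H(s,u)=\sum_{i\in A}K_{i,s}(z_{i,s}'u)_+-F(s)\sum_{i\in I}K_{i,s}z_{i,s}'u .$$
Both $p_*-F(s)$ and $F(s)$ are of order $w$. Hence, for $\|u\|=1$,
$$EH(s,u)\ge cw\sum_iK_{i,s}|z_{i,s}'u|\ge cw\,nh_s^d\,u'\Gamma_su\ge c\kappa .$$
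Also $\operatorname{Var}H(s,u)\le C\kappa$ and $E|A|\le C\kappa$. When $|A|\le C\kappa$, the function $H$ is $C\kappa$-Lipschitz on $B\times\{\|u\|=1\}$. Apply Markov's inequality to $|A|$ and Chebyshev's inequality to $H$ on a net of fixed size. For large $\kappa$, with probability at least $1/2$,
$$|A|\le C\kappa\quad\text{and}\quad H(s,u)\ge c\kappa\|u\|\ \text{ for all }s\in B\text{ and all }u.\tag{A.5}$$

*Step 2.* Let $P_i=Q(s_*|x)+\gamma_{s_*}'(x_i-x)$ and $r_i^*=r_i(s_*,0,\eta^2)$. Then $Q_i(r_i^*)=P_i$ and $|r_i^*-s_*|\le C\kappa^{-1/2}$. For small $\epsilon>0$, let $\mathcal A$ be the event that the design is regular, (A.5) holds, and $r_i^*<V_i\le r_i^*+\epsilon$ for all $i\in A$. Given $A$, the $V_i$ with $i\in A$ are independent, with density at least $c$ near $s_*$. Therefore
$$P(\mathcal A)\ge\tfrac14(c\epsilon)^{C\kappa}.\tag{A.6}$$

On $\mathcal A$ we have $y_i\ge P_i$ for $i\in I$, and $y_i\le P_i+C\epsilon\sigma$ for $i\in A$. Note that $\rho_\tau(y-p)=\tau(y-p)+(p-y)_+$. Changing the fitted values from $P_i$ to $P_i+\sigma z_{i,s}'u$ thus increases (1) by at least
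$$\sigma\{H(s,u)-C\epsilon\kappa\}\ge\sigma\kappa(c\|u\|-C\epsilon).$$
Consequently, on $\mathcal A$,
$$|\hat\alpha(s)-Q(s_*|x)|\le C\epsilon\sigma\qquad\text{for all }s\in B.\tag{A.7}$$

*Step 3.* Take $s=s_*-c_1$, where $c_1$ is a small constant and $\kappa$ is large relative to it. On $\mathcal A$, every $V_i$ with $i\in I$ exceeds $s$. Since $\sum\omega_i=1$, it follows that $v_sS_n(s)=\sigma_sF(s)/w_s\ge\sigma_s$. On the other hand, (A.7) and Lemma B.1 give
$$v_sZ_n(s)\le C(c_1+\epsilon+\kappa^{-1/2})\sigma_s\le\sigma_s/2 .$$
Thus $S_n(s)-Z_n(s)\ge c\sqrt\kappa$ on $\mathcal A$. With (A.6), this proves the first claim.

For the second claim, take $j_0$ equally spaced levels in $B$, where $j_0$ exceeds the exponent in (A.6). By (A.7), on $\mathcal A$ the values of $Z_n$ at these levels are within $C\epsilon\sqrt\kappa$ of numbers that depend only on the design.

By (2), the covariance matrix of $G_n$ at these levels is the entrywise product of a fixed positive definite matrix and a correlation matrix. By Schur's inequality its smallest eigenvalue is at least that of the fixed matrix. The probability that the design is regular and $G_n$ is within $2C\epsilon\sqrt\kappa$ of those numbers is therefore at most $C'\epsilon^{j_0}$, where $C'$ depends on $\kappa$ and $j_0$ but not on $\epsilon$ or $n$. For small $\epsilon$, this contradicts (A.6) if $\sup|Z_n-G_n|\to_p0$. ■

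**Proof of Theorem 4.** Work on $\mathcal E_n$, with $n$ large.

*Part 1.* Suppose $s'-s\le1$, so that both levels lie in a common block. If $s'-s\le\eta$, the claim follows from Lemma B.4(2). If $\eta<s'-s\le1$, Lemma B.4(1) gives
$$\hat\alpha(s')-\hat\alpha(s)\ge\sigma\{c\eta-C(L/k)^{1/2}\}>0 .$$
If $s'-s>1$, join the two levels by steps with lengths in $[1/2,1]$ to get $\hat\alpha(s')>\hat\alpha(s)$.

*Part 2.* We use the pooling argument of isotonic regression (Robertson, Wright and Dykstra, 1988). Write $\mathcal P_l$ for the profile criterion at $\tau_l$. The constrained intercepts minimize $\sum_l\mathcal P_l(\alpha_l)$ over nondecreasing sequences. For $\tau_l\in\mathcal T_n$, the minimizers of $\mathcal P_l$ form a compact interval $[\underline\alpha_l,\overline\alpha_l]$. We claim that
$$\min_{l\ge j,\ \tau_l\in\mathcal T_n}\underline\alpha_l\ \le\ \tilde\alpha(\tau_j)\ \le\ \max_{l\le j,\ \tau_l\in\mathcal T_n}\overline\alpha_l .\tag{A.8}$$
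Together with part 1 and $v\asymp\sigma/\sqrt k$, this implies (4).

Suppose that $\alpha=\tilde\alpha(\tau_j)$ violates the upper bound. Let $l_0$ be the first index with $\tilde\alpha(\tau_{l_0})=\alpha$. Lowering the intercepts $l_0,\dots,j$ by a small common amount is feasible. Hence the left derivatives satisfy
$$\sum_{l=l_0}^j\mathcal P_l'(\alpha-)\le0 .\tag{A.9}$$
Every term with $\tau_l\in\mathcal T_n$ is strictly positive, because $\alpha>\overline\alpha_l$. If the grid is contained in $\mathcal T_n$, this is a contradiction. The lower bound is symmetric.

*Part 3.* We prove (A.8) for $\tau_j\in[a_n',1-a_n']$. If the upper bound fails, (A.9) forces $\tau_{l_0}<a_n$. In particular $(m+1)a_n>1$.

Since $\rho_\tau(u+\epsilon)\le\rho_\tau(u)+\tau\epsilon$ for $\epsilon>0$, we always have $\mathcal P_l'(\alpha-)\ge-\tau_l\sum_iK_{i,\tau_l}$. The terms of (A.9) with $\tau_l<a_n$ therefore sum to at least $-W_n$, where
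$$W_n=\sum_{\tau_l<a_n}\tau_l\sum_iK_{i,\tau_l},\qquad EW_n\le C\sum_{\tau_l<a_n}k_{\tau_l}\le C\underline k_n(m+1)a_n .$$

The sum (A.9) also contains every $l$ with $\tau_l\in[a_n,a_n'/3]$. There are at least $(m+1)(a_n'/3-2a_n)$ such indices. For each of them, the log odds satisfy $s_l+1\le s_j$. Part 1 and Lemma B.4(1) give
$$\alpha>\overline\alpha_j>\hat\alpha(s_l+\tfrac12)\ge Q(s_l|x)+c\sigma_{s_l}.$$
By Lemma B.4(3), $\mathcal P_l'(\alpha-)\ge c\underline k_n$. Thus a violation at any $j$ implies $W_n\ge c\underline k_n(m+1)a_n'$. By Markov's inequality this has probability $O(a_n/a_n')\to0$. The lower bound is symmetric. ■

**Proof of Theorem 5.** The bound (4) holds at both endpoints of the cell containing $\tau$. In case (b) this follows by applying Theorem 4(3) with $a_n'/3$. By Theorem 1, at these endpoints
$$\tilde\alpha=Q+b+vS_n+O_p(v\varrho),$$
uniformly over cells. By Lemmas B.1 and B.4(1), on $\mathcal E_n$ the oscillation of $b+vS_n$ over the cell is at most $Cv\{(\Delta_\tau L)^{1/2}+L/\sqrt k\}$.

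Let $R_\tau$ be the linear interpolant of $Q(\cdot|x)$ minus $Q(\tau|x)$. Taking convex combinations gives, uniformly on $\mathcal T_n'$,
$$Z_n^*(\tau)-S_n(\tau)=R_\tau/v_\tau+O_p\{\varrho_\tau+(\Delta_\tau\log k_\tau)^{1/2}\}.$$
The derivative $\partial_\tau Q=\sigma/w$ varies by at most $C\Delta_\tau\sigma/w$ over the cell, whose length in $\tau$ is at most $Cw\Delta_\tau$. Hence $|R_\tau|\le C\sigma\Delta_\tau^2\le Cv\Delta_\tau^2\sqrt k$, which proves the first assertion. If $\delta_n\le1$, the denominator in that assertion is at most $C(k_\tau^{-1/9}+\delta_n^2)$. Theorem 2 now gives the second. ■

**Proof of Corollary 1.** Take $\Lambda_\tau=1$ and $\gamma_\tau=\partial Q(\tau|x)/\partial x$. QY's density bounds give $\sigma_\tau\asymp1$ and make $Q(\cdot|x')$ Lipschitz, uniformly for $x'$ near $x$. Their Lipschitz conditions on $\partial_\tau Q$ and on the Hessian give Assumption 3(i) and the bounds on $e$ and $\dot e$. Evaluating (3) at $d$ fixed points with linearly independent $x'-x$ then bounds $\dot\gamma$. The remaining assumptions are immediate after rescaling the kernel, and $\delta_n\to0$.

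Chebyshev's inequality gives, in probability,
$$\Gamma_\tau\to f_X(x)\operatorname{diag}(1,\mu_2(K)I_d),\qquad b_\tau/h_\tau^2\to d_\tau,$$
$$n(h_\tau h_{\tau'})^{d/2}f_X(x)\,\omega(\tau)'\omega(\tau')\to\Omega(\tau,\tau').$$
The convergence is uniform because these quantities are Lipschitz in the levels on regular designs. By Theorem 5, the process in the corollary equals $\{nh_\tau^df_X(x)w_\tau\}^{1/2}\|\omega(\tau)\|G_n(\tau)+o_p(1)$ uniformly. Given the design, this leading term is Gaussian, its covariance converges to the stated limit, and it is tight by (A.3). ■

**Proof of Corollary 2.** Theorem 5 and Lemma B.4(1) give $Z_n^*=O_p(\sqrt{\log k_\tau})$ uniformly. Hence $\tilde\alpha^*-Q=O_p\{\sigma_\tau(\log k_\tau/k_\tau)^{1/2}\}$ uniformly. Since $s^+-s^-\asymp k_s^{-1/4}$, we get $\hat\sigma_\tau/\sigma_\tau-1=O_p(k_\tau^{-1/4}\sqrt{\log k_\tau})$. Let $\hat Z_n=Z_n^*v/\hat v$. Theorems 2 and 5 then give
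$$|\hat Z_n-G_n|+|S_n-G_n|=O_p(k_\tau^{-1/9}+\delta_n^2)\quad\text{uniformly on }\mathcal T_n.\tag{A.10}$$

Suppose $T_n\to\infty$. We have $1-\bar\omega(s)'\bar\omega(s')=\frac12\|\bar\omega(s)-\bar\omega(s')\|^2\le C|s-s'|^2$. So Lemma B.5 applies to $G_n$, uniformly over regular designs.

By Assumption 5(ii), the levels with $k_\tau\le T_n$ lie within $C\log T_n$ of the endpoints of $\mathcal S_n$. By (A.3) and (A.10), all three processes are $O_p(\sqrt{\log\log T_n})$ there, so these levels do not affect the suprema with probability tending to one. At the other levels, the bound (A.10) is $o_p(1/\sqrt{\log T_n})$. Thus $M_n$ and $\sup|S_n|$ both differ from $\sup|G_n|$ by $o_p(1/\sqrt{\log T_n})$. This proves part 1. It also shows that $q_{n,p}=u_{T_n}(y_p+o_p(1))$, where $\exp(-e^{-y_p})=1-p$, which gives part 2.

Suppose instead that $T_n$ is bounded. Both suprema then differ from $\sup|G_n|$ by $o_p(1)$. For a separable centered Gaussian process $Y$ with unit variance, Chernozhukov, Chetverikov and Kato (2014, Corollary 2.1) show that
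$$\sup_tP(|\sup|Y|-t|\le\epsilon)\le4\epsilon(E\sup|Y|+1).$$
The conditional distribution function of $\sup|G_n|$ is therefore Lipschitz, uniformly over regular designs. The conditional distribution functions of $M_n$ and $\sup|S_n|$ are uniformly within $o_p(1)$ of it, and part 2 follows. General $T_n$ is handled by subsequences.

For part 3, Lemma B.1 gives $|b_\tau|/v_\tau\le Ck_\tau^{1/2}(h_\tau\Lambda_\tau)^2$. Removing $b_\tau$ changes $M_n$ by $o_p(1/\sqrt{\log(3+T_n)})$, which affects neither argument. ■

**Proof of Corollary 3.** The $j$-th smallest of $m$ numbers is at most the maximum of the first $j$, and at least the minimum of the last $m-j+1$. So the sorted values satisfy (A.8). For grids contained in $\mathcal T_n$, the proofs use no other property of $\tilde\alpha$. ■

## Appendix B. Auxiliary Lemmas

Lemmas B.1–B.4 concern a single block with $k\ge k_0$, where $k_0$ is a large constant. They use only Assumptions 1–4.

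For $i\in I$, Assumption 4 gives $\Lambda\|x_i-x\|\le C\eta$. By Assumption 3, almost everywhere on the $\varepsilon_0$-neighborhood of $B$,
$$|e_s(x_i)|+|\dot e_s(x_i)|\le C\eta^2\sigma,\qquad |\dot\gamma_s'(x_i-x)|\le C\eta\sigma,\qquad \dot Q_i(s)=\sigma_s\{1+O(\eta)\}.\tag{B.1}$$
For $i\in I$, the functions $z_{i,s}$ and $K_{i,s}$ are bounded and $C$-Lipschitz on $B$. For $i\notin I$, $K_{i,s}=0$ on $B$.

**Lemma B.1** *With probability at least $1-C/k$ the design is regular on $B$, meaning that $|I|\le Cnh^d$ and the eigenvalues of $\Gamma_s$ lie in $[c,C]$ for all $s\in B$. On a regular design, $\Gamma_s^{-1}$ is $C$-Lipschitz and*
$$|\bar\omega_i|+|\dot{\bar\omega}_i|\le C(nh^d)^{-1/2}1(i\in I),\qquad v\asymp\sigma/\sqrt k,$$
$$|\dot v|+|b|+|\dot b|\le Cv,\qquad |b|\le C\sigma(h\Lambda)^2 .$$

**Proof.** The variable $|I|$ is binomial with mean at most $Cnh^d$, and $nh^d\ge ck$. Chebyshev's inequality gives the bound on $|I|$, which makes $\Gamma_s$ bounded and $C$-Lipschitz. The entries of $\Gamma_s$ have variance at most $C/k$. Assumption 2 and Chebyshev's inequality on a net of fixed size give the eigenvalue bound.

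It follows that $|\omega_i|+|\dot\omega_i|\le C1(i\in I)/(nh^d)$. The weights reproduce affine functions, so $\sum\omega_i=1$ and $b_s=\sum\omega_i(s)e_s(x_i)$. The first identity gives $\|\omega\|^2\ge1/|I|$, and hence $\|\omega\|^2\asymp1/(nh^d)$. The remaining claims follow from Assumption 3 and (B.1). ■

In the next three lemmas the design is regular and fixed. Put
$$q_s=\frac1{nh_s^d\sigma_s}\sum_iK_{i,s}z_{i,s}e_s(x_i)=O(\eta^2).$$

**Lemma B.2** *For small $\varepsilon_1$, the functions $r_i$ are well defined and $C$-Lipschitz on $\Theta$, and $|r_i(\vartheta)-s|\le C(\|\phi\|+\eta^2)$. Moreover,*
$$\bar\Psi(s,\phi)=-\Gamma_s\phi+q_s+O\{(\|\phi\|+\eta)(\|\phi\|+\eta^2)\}.\tag{B.2}$$
*If $\|\phi\|$, $\|\phi'\|$ and $|s-s'|$ are at most $\eta$, and $\zeta=|s-s'|+\|\phi-\phi'\|$, then*
$$\bar\Psi(s,\phi)-\bar\Psi(s',\phi')=-\Gamma_s(\phi-\phi')+O(\eta\zeta).\tag{B.3}$$

**Proof.** The right side of (A.1) is $C\sigma$-Lipschitz in $\vartheta$. It differs from $Q_i(s)$ by $O\{\sigma(\|\phi\|+\eta^2)\}$. Since $\dot Q_i\asymp\sigma$, the first claims follow.

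Now set $\mu=\eta^2$. By (B.1) and the Lipschitz property of $\log\sigma$ and $\log w$,
$$F(r_i)-F(s)=w_s\{z_{i,s}'\phi-e_s(x_i)/\sigma_s\}\{1+O(\|\phi\|+\eta)\}.$$
Summing over $i$ and using $w_s/k_s=1/(nh_s^d)$ gives (B.2).

For (B.3), let $\check r_i=r_i(s',\phi',\eta^2)$. The four points $s,s',r_i,\check r_i$ are within $C\eta$ of one another. Subtracting the two versions of (A.1) and using (B.1) gives
$$r_i-\check r_i=(s-s')+z_{i,s}'(\phi-\phi')+O(\eta\zeta).$$
Therefore
$$\{F(r_i)-F(s)\}-\{F(\check r_i)-F(s')\}=w_s\{z_{i,s}'(\phi-\phi')+O(\eta\zeta)\}.$$
The coefficients $K_{i,s}z_{i,s}/k_s$ change by $O(\zeta/k)$ between $s$ and $s'$, and $|F(\check r_i)-F(s')|\le Cw\eta$. Summing over $|I|\le Ck/w$ terms proves (B.3). ■

The next lemma is the reason that no factor of $\log n$ appears. The nets have size polynomial in $k$, however large $n$ is.

**Lemma B.3** *For $1\le t\le L$ there is an event $E_B(t)$, of conditional probability at least $1-Ce^{-t}$, on which the following hold for all $\vartheta,\vartheta'\in\Theta$ and $s\in B$:*

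1. $\|\nu(\vartheta)-\nu(\vartheta')\|\le C\{(\|\vartheta-\vartheta'\|L/k)^{1/2}+L/k\}$;
2. $\#\{i\in I:V_i=r_i(\vartheta)\}\le CL$;
3. $\|\nu(s,0,0)\|\le C(t/k)^{1/2}$.

**Proof.** Let $\chi_i(r)=F(r)-1(V_i\le r)$. For $r,r'$ within a bounded distance of $B$, we have $\operatorname{Var}\chi_i(r)\le Cw$ and $\operatorname{Var}\{\chi_i(r)-\chi_i(r')\}\le Cw|r-r'|$. So $\nu(\vartheta)-\nu(\vartheta')$ is a sum of independent centered terms bounded by $C/k$, with total variance at most $C\|\vartheta-\vartheta'\|/k$. Bernstein's inequality gives, with probability at least $1-Ce^{-u}$,
$$\|\nu(\vartheta)-\nu(\vartheta')\|\le C\{(\|\vartheta-\vartheta'\|u/k)^{1/2}+u/k\}.\tag{B.4}$$

Take a $k^{-1}$-net of $\Theta$ with at most $Ck^{d+3}$ points. Apply (B.4) to all pairs of net points with $u=(2d+7)L$. At a net point $\vartheta^*$, put $r_i^*=r_i(\vartheta^*)$ and
$$N_1=\#\{i\in I:|V_i-r_i^*|\le C/k\},\qquad N_2=\sum_{i\in I}|\chi_i(r_i^*)|.$$
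Their means are at most $C$ and $Ck$. Bernstein's inequality gives $N_1\le CL$ and $N_2\le Ck$ at all net points. The total failure probability so far is at most $C/k\le Ce^{-t}$.

If $\|\vartheta-\vartheta^*\|\le1/k$, then $|r_i(\vartheta)-r_i^*|\le C/k$, and so
$$\|\nu(\vartheta)-\nu(\vartheta^*)\|\le C(N_1+1)/k+CN_2/k^2\le CL/k .$$
This proves 1. The count in 2 is at most $N_1$.

For 3, chain $s\mapsto\nu(s,0,0)$ over the dyadic points of $B$ down to depth $J=\lceil\log_2L\rceil$. At the left endpoint, Bernstein's inequality gives the bound $C(t/k)^{1/2}$ with probability at least $1-Ce^{-t}$. At depth $j$, apply (B.4) with $u=t+2j$ to the at most $2^j$ links. The failure probabilities sum to at most $Ce^{-t}$. The links contribute at most
$$C\sum_{j\le J}\Big\{\Big(\frac{2^{-j}(t+2j)}{k}\Big)^{1/2}+\frac{t+2j}{k}\Big\}\le C(t/k)^{1/2}.$$
The remaining distance is at most $2/L$, and by 1 it contributes at most $Ck^{-1/2}$. ■

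**Lemma B.4** *On $E_B(t)$, the following hold for all $s,s'\in B$ and all minimizers of (1).*

1. *We have $\|\hat\phi_s\|\le C(t/k)^{1/2}$, $|S_n(s)|\le C\sqrt t$, and*
$$|Z_n(s)-S_n(s)|\le Ct^{1/4}L^{1/2}k^{-1/4},\qquad |S_n(s)-S_n(s')|\le C\{(|s-s'|L)^{1/2}+L/\sqrt k\}.$$

2. *If $0\le s'-s\le\eta$, then $\hat\alpha(s')-\hat\alpha(s)\ge\sigma_s\{(s'-s)/2-CL/k\}$.*

3. *Fix $c_1>0$, and let $k_0$ and $c$ depend on it. If $\alpha\ge Q(s|x)+c_1\sigma_s$, then $\mathcal P_s'(\alpha-)\ge ck$. If $\alpha\le Q(s|x)-c_1\sigma_s$, then $\mathcal P_s'(\alpha+)\le-ck$.*

**Proof.** *Part 1.* We use a convexity argument in the manner of Hjort and Pollard (1993). Let $\phi_s^*=\Gamma_s^{-1}\{q_s+\nu(s,0,0)\}$. Direct substitution gives
$$\sigma_s\iota_1'\phi_s^*=b_s+v_sS_n(s),\qquad S_n(s)=(\sigma_s/v_s)\,\iota_1'\Gamma_s^{-1}\nu(s,0,0).$$
The bounds on $S_n$ follow from Lemmas B.1 and B.3. These lemmas also give $\|\phi_s^*\|\le C(t/k)^{1/2}$.

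Put $\varrho=t^{1/4}L^{1/2}k^{-3/4}$. For $\|\phi-\phi_s^*\|\le(t/k)^{1/2}$, apply (B.2), and apply Lemma B.3(1) to the pair $(s,\phi,\eta^2)$ and $(s,0,0)$. This yields
$$\Psi(s,\phi)=-\Gamma_s(\phi-\phi_s^*)+O(\varrho).$$
Choose a large constant $C_1$. For $k\ge k_0$ we have $C_1\varrho\le(t/k)^{1/2}$, and $(\phi-\phi_s^*)'\Psi(s,\phi)<0$ on the sphere $\|\phi-\phi_s^*\|=C_1\varrho$. Since $-\sigma_sk_s\Psi$ is a subgradient, $\mathcal L_s$ is strictly increasing beyond this sphere along every ray from $\phi_s^*$. Hence every minimizer satisfies $\|\hat\phi_s-\phi_s^*\|\le C_1\varrho$. Since $\sigma/v\asymp\sqrt k$, the remaining claims follow.

*Part 2.* At a minimizer, zero is a subgradient. Two subgradients at the same point differ only through observations with zero residuals. So Lemma B.3(2) gives $\|\Psi(s,\hat\phi_s)\|\le CL/k$, and likewise at $s'$.

By part 1, both minimizers have norm at most $\eta$. Put $\zeta=|s-s'|+\|\hat\phi_s-\hat\phi_{s'}\|$. Then (B.3) and Lemma B.3(1) give
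$$\|\hat\phi_s-\hat\phi_{s'}\|\le C\{\eta\zeta+(\zeta L/k)^{1/2}+L/k\}\le\zeta/5+C'L/k .$$
Hence $\|\hat\phi_s-\hat\phi_{s'}\|\le|s-s'|/4+CL/k$. Substituting in $\hat\alpha(s)=Q(s|x)+\sigma_s\iota_1'\hat\phi_s$ gives
$$\hat\alpha(s')-\hat\alpha(s)\ge\sigma_s\{(s'-s)(3/4-C\eta)-CL/k\},$$
which proves the claim.

*Part 3.* Fix a small $\epsilon\le\min(\varepsilon_1,c_1/2)$. By (B.2) and Lemma B.3, for $\|\phi\|=\epsilon$,
$$\Psi(s,\phi)=-\Gamma_s\phi+O(\epsilon^2+\eta).$$
So $-\phi'\Psi(s,\phi)\ge c\epsilon^2$ on this sphere when $k$ is large. For any $\phi$ with $\phi_1\ge2\epsilon$, the subgradient inequality at $\epsilon\phi/\|\phi\|$ gives
$$\mathcal L_s(\phi)-\min\mathcal L_s\ge c\epsilon\sigma_sk(\|\phi\|-\epsilon)\ge c\epsilon\sigma_sk\phi_1/2 .$$
Take $\phi_1=(\alpha-Q(s|x))/\sigma_s$ and minimize over the other coordinates. By part 1, $0<\alpha-\hat\alpha(s)\le2\sigma_s\phi_1$. The chord of $\mathcal P_s$ from $\hat\alpha(s)$ to $\alpha$ thus has slope at least $c\epsilon k/4$. By convexity, so does the left derivative at $\alpha$. The other statement is symmetric. ■

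The last lemma shows that a varying bandwidth does not change the extreme value constants.

**Lemma B.5** *Let $Y$ be a continuous centered Gaussian process on $[0,T]$ with covariance $e^{-|t-t'|/2}\chi(t,t')$. Suppose that $|\chi|\le1$ and $1-\chi(t,t')\le C|t-t'|^2$. Then, uniformly over such processes,*
$$P\{\sup|Y|\le u_T(y)\}\to\exp(-e^{-y})\qquad\text{as }T\to\infty .$$

**Proof.** For the Ornstein–Uhlenbeck process $O$, which has $\chi=1$, this is the theorem of Darling and Erdős (1956); see Csörgő and Révész (1981, Theorem 1.9.1) and rescale time by 2. We compare $Y$ with $O$.

Let $u=u_T(y)+O(1/\sqrt{\log T})$, so that $Te^{-u^2/2}\asymp1/u$. Take an equally spaced grid on $[0,T]$ with mesh $\delta\asymp u^{-5/2}$, and put $\theta=u^{-9/8}$.

*Discretization.* On the cell starting at $t_0$, write $Y(t)=\operatorname{Cov}(Y(t),Y(t_0))Y(t_0)+Y_0(t)$. The process $Y_0$ is independent of $Y(t_0)$ and satisfies the conditions of (A.3). Let $W$ be the supremum of $|Y_0|$ on the cell. Chernoff's bound, the Cauchy–Schwarz inequality and $u^2\delta\to0$ give
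$$P\{|Y(t_0)|\le u-\theta,\ |Y(t_0)|+W>u\}\le2e^{-u^2/2}E\{e^{uW}1(W>\theta)\}\le Ce^{-u^2/2}e^{-cu^{1/4}}.$$
Summing over the $T/\delta$ cells, we obtain
$$P\{\max_{\rm grid}|Y|\le u-\theta,\ \sup|Y|>u\}\to0 .\tag{B.5}$$
This also applies to $O$.

*Comparison.* Consider two centered Gaussian vectors with unit variances and correlations $r_{jl}$ and $r_{jl}^0$, where $|r_{jl}|\le r_{jl}^0<1$ for $j\ne l$. Their probabilities of lying in the cube $[-u,u]\times\dots\times[-u,u]$ differ by at most
$$C\sum_{j<l}|r_{jl}-r^0_{jl}|\,\{1-(r^0_{jl})^2\}^{-1/2}\exp\{-u^2/(1+r^0_{jl})\}$$
(Leadbetter, Lindgren and Rootzén, 1983, Theorem 11.1.2). For $Y$ and $O$ at lag $t$, the summand is at most
$$C(t\wedge1)^{3/2}e^{-t/2}\exp\{-u^2/2-cu^2(t\wedge1)\}.$$
The whole sum is therefore at most
$$C\,\frac T\delta\,e^{-u^2/2}\,\frac{u^{-5}+e^{-cu^2}}{\delta}\le\frac Cu\to0 .$$

Together with (B.5), this places $P(\sup|Y|\le u)$ between $P(\sup|O|\le u-\theta)-o(1)$ and $P(\sup|O|\le u+\theta)+o(1)$. Since $\theta\sqrt{\log T}\to0$, both bounds converge to $\exp(-e^{-y})$ when $u=u_T(y)$. ■
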